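# Uniform control of nearly periodic subgeometric Markov chains

Claude

*Autonomous unpublished manuscript*

**Key words** Markov chains, subgeometric ergodicity, drift conditions, near-periodicity, uniform bounds, renewal theory.

## 1 Introduction

This paper asks what a subgeometric drift condition and a minorization condition say about the iterates of a Markov kernel when nothing is assumed about its period. The question matters for families of kernels $\{P_\theta:\theta\in\Theta\}$. Drift and minorization can often be checked with constants that are uniform in $\theta$, whereas aperiodicity is a qualitative property.

Let $P$ satisfy
$$PV\le V-\phi\circ V+b\mathbf 1_{\mathcal C},\tag{1.1}$$
where $\phi$ is concave, sublinear and unbounded, $\mathcal C$ is small for some iterate of $P$, and $V$ is bounded on $\mathcal C$ (see A1-A2 below). If $P$ is aperiodic, then $P^n(x,\cdot)$ converges to the invariant law $\pi$ at a rate $r_\phi$ determined by $\phi$ [5].

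Andrieu and Fort [1] made this statement quantitative. They use aperiodicity to show that a larger set is $m$-small for some $m$, and their bounds depend on $m$ and on the associated minorizing constant. Some extra parameter of this kind is unavoidable. The chain on $\{0,1\}$ that changes state with probability $1-a$ satisfies the assumptions uniformly for small $a$, and yet
$$P^n(0,0)=\tfrac12+\tfrac12(2a-1)^n .$$
On the other hand, the drift condition does carry information on the period. By [1, Lemma 2.2], aperiodicity is automatic when $\phi\circ V$ is large enough outside $\mathcal C$. Are oscillating terms like the one above the only obstruction to a uniform bound? If so, how many can there be, and how fast do they decay?

Let $\varpi>0$ be a lower bound on $\pi(\mathcal C)$, for instance $\phi(1)/b$, and let $k=\lfloor1/\varpi\rfloor$. We prove that for some integer $d\le k$,
$$\Big\|P^n(x,\cdot)-\pi-\sum_{\omega^d=1,\ \omega\ne1}\lambda_\omega^n\,h_\omega(x)\,\pi_\omega\Big\|_{\rm TV}\le K\,\frac{\phi\circ V(x)}{\rho(n)} .\tag{1.2}$$
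For a given rate $\rho$ from the list below, $K$ depends only on $\phi$, $\varpi$ and the constants in the drift and minorization conditions. Both $|\lambda_\omega-\omega|$ and $1-|\lambda_\omega|$ are comparable to the stationary frequency of the return times $\tau$ to $\mathcal C$ for which $\omega^\tau\ne1$.

- If $r_\phi(2t)/r_\phi(t)$ is bounded, as for polynomial and logarithmic rates, then $\rho$ is of the order of $r_\phi$. This order is optimal.
- If $\phi(v)=cv/(\log v)^{1/\kappa-1}$ for large $v$, with $0<\kappa<1$, then $\log r_\phi(n)$ is of order $n^\kappa$, and $\rho$ is of the order of $r_\phi/\sqrt{\log r_\phi}$. For $\kappa\le1/2$ this loss is necessary, even if any fixed number of arbitrary geometric terms is allowed.
- For every $\phi$, one may take $\rho$ of the order of $r_\phi^{\vartheta}$, for any $0<\vartheta<1$.

We also identify the quantity that replaces aperiodicity. Let $\gamma$ be the minimum over $q\ge2$ of the stationary frequency of return times not divisible by $q$. Under the same assumptions, for every $\phi$,
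$$\|P^n(x,\cdot)-\pi\|_{\rm TV}\le K\,\phi\circ V(x)\Big\{\frac1{r_\phi(n)}+e^{-\gamma n/K}\Big\}.\tag{1.3}$$
Thus near-periodicity does not affect the constant in front of the subgeometric term. We give a corresponding lower bound, and deduce a necessary and sufficient condition for uniform-in-$\theta$ ergodicity of kernels satisfying A1-A2 with common constants.

Under a geometric drift, terms like those in (1.2) come from isolated eigenvalues. Under (1.1), the generating function of the regeneration time need not extend beyond the unit disc, so there may be no poles to extract. We obtain the $\lambda_\omega$ from a continuous, non-analytic extension of this function.

Section 2 contains the assumptions. Section 3 states the results, for polynomial rates first (Section 3.2) and then in general (Section 3.3), and compares them with the literature (Section 3.4). The theorems are proved in Section 4.

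## 2 Hypotheses and definitions

Let $\{\Phi_n\}$ be a Markov chain with kernel $P$ on a Polish space $\mathsf X$. For a complex measure $\xi$, write $\|\xi\|=|\xi|(\mathsf X)$ and $\|\xi\|_f=|\xi|(f)$. Let $\tau_{\mathcal C}=\inf\{n\ge1:\Phi_n\in\mathcal C\}$.

**A1** (i) Inequality (1.1) holds with $V:\mathsf X\to[1,\infty)$ measurable. The function $\phi:[1,\infty)\to(0,\infty)$ is concave, non-decreasing, differentiable and unbounded. Moreover $\phi(v)/v$ is non-increasing, and $\phi'(v)\to0$ as $v\to\infty$.

(ii) There are an integer $\iota\ge1$, a constant $\epsilon>0$ and a probability measure $\nu$ such that $P^\iota(x,\cdot)\ge\epsilon\nu$ for $x\in\mathcal C$.

**A2** $\sup_{\mathcal C}V\le\bar v<\infty$.

These conditions give $\nu(V)\le(\bar v+\iota b)/\epsilon$. The chain is positive Harris recurrent [1, Proposition 2.1]. Its unique invariant law satisfies $\pi(\phi\circ V)\le b\pi(\mathcal C)$ [13, Theorem 14.3.7].

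Fix $\varpi$ with $0<\varpi\le\pi(\mathcal C)$; the choice $\varpi=\phi(1)/b$ is always possible. Set
$$k=\lfloor1/\varpi\rfloor,\qquad c_*=1-\frac1{(k+1)\varpi}>0 .$$
If $\phi\circ V\ge b/(1-a)$ outside $\mathcal C$ with $0<a<1$, as in [1, Lemma 2.2], then $\pi(\mathcal C)\ge1/(2-a)$, so one can arrange that $k=1$.

We call $(\phi,b,\iota,\epsilon,\bar v,\varpi)$ *the data*. The letter $K$ denotes a constant in $[1,\infty)$ that may change from line to line. It depends only on the data, and on the rate $\rho$ when one has been fixed.

Let $\pi_{\mathcal C}=\pi(\cdot\mid\mathcal C)$ and define
$$\delta_q=\mathbb P_{\pi_{\mathcal C}}(q\nmid\tau_{\mathcal C}),\qquad \gamma=\inf_{q\ge2}\delta_q .$$
For a root of unity $\omega$ of order $q$, write $\delta(\omega)=\delta_q$.

**Proposition 2.1.** *Assume A1-A2. Then $\delta_q\ge c_*$ for all $q>k$. The infimum defining $\gamma$ is attained, and*
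$$\gamma\ge c_*\wedge\min\{\delta_q:q\le k,\ q\text{ prime}\}.$$

*Proof.* Kac's formula $\mathbb E_{\pi_{\mathcal C}}[\tau_{\mathcal C}]=1/\pi(\mathcal C)$ and Markov's inequality give $1-\delta_q\le1/(q\varpi)$. Also, $\delta_{q'}\le\delta_q$ when $q'$ divides $q$. ∎

**Lemma 2.2.** *Assume A1-A2. For all $n\ge0$, $\ \|\pi_{\mathcal C}P^n-\pi\|\ge2\{\varpi-(n+1)\gamma\}$.*

*Proof.* Choose $q\ge2$ with $\delta_q=\gamma$, and $j\in\{n,n+1\}$ with $q\nmid j$. Under $\mathbb P_{\pi_{\mathcal C}}$, each gap between successive visits to $\mathcal C$ has the law of $\tau_{\mathcal C}$. If $\Phi_j\in\mathcal C$, one of the first $j$ gaps is not divisible by $q$. Hence $\pi_{\mathcal C}P^j(\mathcal C)\le j\gamma$. The claim follows because the distance to $\pi$ is non-increasing in time. ∎

## 3 Main results

### 3.1 Notations

Let $R:[0,\infty)\to[1,\infty)$ be the inverse of $v\mapsto\int_1^v ds/\phi(s)$. Set
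$$r_\phi=R'=\phi\circ R,\qquad \bar r=r_\phi/r_\phi(0),\qquad g=\log\bar r .$$

A *weight* is a non-decreasing sequence $w$ such that $w(0)=1$ and $w(n+1)/w(n)$ is non-increasing. Weights satisfy $w(i+j)\le w(i)w(j)$, and the minimum of two weights is a weight. A weight is *subgeometric* if $w(n)\to\infty$ and $w(n+1)/w(n)\to1$. Both $R$ and $\bar r$ are subgeometric weights, since $(\log R)'=\phi(R)/R$ and $g'=\phi'(R)$.

Given a subgeometric weight $\rho$, put, for $0<t\le1$ and $j\ge1$,
$$S_j^-(t)=\sum_{0\le i<j}\rho(i)t^i,\qquad S_j^+(t)=\sum_{i\ge j}\rho(i)t^i .$$
We call $\rho$ *admissible* if, for some $K$, we have $\rho\le K\bar r$ and
$$S_j^-(t)\wedge S_j^+(t)\le K\,R(j)\,t^j\qquad(j\ge1,\ 0<t\le1).\tag{3.1}$$

**Proposition 3.1.** *Let $\phi$ be as in A1.*

*(a) If $\sup_t r_\phi(2t)/r_\phi(t)<\infty$, then $\rho=\bar r$ is admissible.*

*(b) If $\phi(v)=cv/(\log v)^{1/\kappa-1}$ for large $v$, with $0<\kappa<1$, there is an admissible weight with $\rho(n)\asymp(n+1)^{-\kappa/2}r_\phi(n)$.*

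*(c) In all cases, $\rho=\bar r^{\,\vartheta}$ is admissible for $0<\vartheta<1$.*

*Proof.* Write $t=e^{-a}$.

(a) We have $R(j)\ge(j/2)r_\phi(j/2)\ge j\rho(j)/K$. By concavity, $g'(j)\le(2/j)\{g(j)-g(j/2)\}\le K_0/j$ for a constant $K_0$. If $a\le(K_0+1)/j$, then $t^{-j}S_j^-\le Kj\rho(j)$. Otherwise $\rho(i)t^i\le\rho(j)t^je^{-(i-j)/j}$ for $i\ge j$, so that $t^{-j}S_j^+\le2j\rho(j)$.

(b) Here $R(n)\asymp e^{c_1n^\kappa}$ for some $c_1>0$, and $r_\phi(n)\asymp(n+1)^{\kappa-1}R(n)$. Let
$$g_1(y)=c_1(y+y_0)^\kappa-(1-\kappa/2)\log(y+y_0),\qquad\rho=e^{g_1-g_1(0)} .$$
For $y_0$ large, $g_1'>0$ and $-g_1''(y)\ge(y+1)^{\kappa-2}/K$ on $[0,\infty)$.

Move from $j$ in a direction in which the concave function $g_1(y)-ay$ does not increase. Over the distance $L=j^{1-\kappa/2}\le j$ it drops by at least $1/K$. By concavity, it drops by at least $i/(KL)$ over any distance $i\ge L$. The sum on that side is therefore at most $KL\rho(j)t^j\le KR(j)t^j$.

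(c) Fix $\vartheta'\in(\vartheta,1)$. Concavity of $g$ gives
$$R(j)\ge(1-\vartheta')j\,r_\phi(\vartheta'j)\ge j\,\bar r(j)^{\vartheta'}/K .$$
If $a\le1/j$, then $t^{-j}S_j^-\le ej\rho(j)$. If $a\le\vartheta'g'(j)$, then $\bar r(i)^{\vartheta'}t^i$ is non-decreasing on $[0,j]$, so $t^{-j}S^-_j\le j\,\bar r(j)^{\vartheta'}$. In the remaining case $a-\vartheta g'(j)\ge(1-\vartheta/\vartheta')/j$, so $t^{-j}S_j^+\le Kj\rho(j)$. ∎

A *system of modes* with constant $K$ consists of an integer $1\le d\le k$ and, for each $d$-th root of unity $\omega\ne1$, a complex number $\lambda_\omega$, a measurable function $h_\omega$ and a complex measure $\pi_\omega$, such that
$$\frac{\delta(\omega)}K\le1-|\lambda_\omega|\le|\lambda_\omega-\omega|\le K\delta(\omega),\qquad|h_\omega|\le K\,\phi\circ V,\qquad\|\pi_\omega\|\le K.\tag{3.2}$$
Its *remainder* is
$$\mathcal E_n(x,\cdot)=P^n(x,\cdot)-\pi-\sum_{\omega^d=1,\ \omega\ne1}\lambda_\omega^nh_\omega(x)\pi_\omega .$$

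### 3.2 Uniform bounds for polynomial rates

Let $\phi(v)=cv^{1-\alpha}$ with $c>0$ and $0<\alpha<1$. Then $r_\phi(n)\asymp(n+1)^{1/\alpha-1}$.

**Theorem 3.2.** *Assume A1-A2 with this $\phi$. There are a constant $K$, depending only on the data, and a system of modes with constant $K$ such that, for all $x$ and $n$,*
$$\|\mathcal E_n(x,\cdot)\|\le K\,V^{1-\alpha}(x)\,(n+1)^{1-1/\alpha}.$$

The remainder has the order familiar from the aperiodic case, with a constant that is uniform over periodic, nearly periodic and aperiodic kernels. The bound $d\le k$ is attained by the rotation of $\mathbb Z/k\mathbb Z$ with $\mathcal C=\{0\}$, for which $P^n(0,0)=k^{-1}\sum_{\omega^k=1}\omega^n$.

The theorem also determines the order of the best constant in the usual bound.

**Corollary 3.3.** *Under the same assumptions, suppose that $\gamma>0$. Let $B(P)$ be the smallest $B\ge1$ such that $\|P^n(x,\cdot)-\pi\|\le BV^{1-\alpha}(x)(n+1)^{1-1/\alpha}$ for all $x,n$. Then*
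$$K^{-1}\gamma^{1-1/\alpha}\le B(P)\le K\gamma^{1-1/\alpha}.$$

*Proof.* The upper bound follows from $|\lambda_\omega|^n\le e^{-\gamma n/K}$. The lower bound is trivial if $\gamma>\varpi/2$. Otherwise, apply Lemma 2.2 with $n+1=\lfloor\varpi/(2\gamma)\rfloor$. ∎

### 3.3 Uniform bounds for general subgeometric rates

**Theorem 3.4.** *Assume A1-A2 and let $\rho$ be admissible. There are a constant $K$, depending only on the data and $\rho$, and a system of modes with constant $K$ such that, for all $x$ and $n$,*
$$\|\mathcal E_n(x,\cdot)\|\le K\,\phi\circ V(x)/\rho(n).$$

The next result shows that the rate in Proposition 3.1(a) is optimal, and that the rate in (b) is optimal for $\kappa\le1/2$. In the latter case, Theorem 3.4 would be false with $r_\phi$ in place of $\rho$. We make no optimality claim for the other functions $\phi$.

**Theorem 3.5.** *Let $\phi$ and $\rho$ be as in Proposition 3.1(a), or as in (b) with $\kappa\le1/2$. For large $N$ there are kernels $P_N$ on $\{0,\dots,N-1\}$ that satisfy A1-A2 with common data, $\mathcal C=\{0\}$ and $k=2$, and have the following property. For each $D\ge1$ there is $c_D>0$ such that, for all large $N$ and all complex numbers $a_i,\zeta_i$,*
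$$\max_{N/4\le n\le2N}\ \rho(n)\Big|P_N^n(0,0)-\sum_{i=1}^Da_i\zeta_i^n\Big|\ge c_D .$$

If the oscillating part is only to be bounded, the full rate $r_\phi$ is available for every $\phi$.

**Theorem 3.6.** *Assume A1-A2.*

*(i) Inequality (1.3) holds for all $x$ and $n$, with $K$ depending only on the data. More generally, if $\Psi_1,\Psi_2\ge0$ are measurable and $\Psi_1(u)\Psi_2(v)\le u+v$ for all $u,v>0$, then*
$$\Psi_1\big(r_\phi(n)\wedge e^{\gamma n/K}\big)\,\|P^n(x,\cdot)-\pi\|_{\Psi_2(\phi\circ V)}\le K\,\phi\circ V(x).$$

*(ii) For every admissible $\rho$ there is $K$, depending only on the data and $\rho$, such that for all $n$,*
$$\|\pi_{\mathcal C}P^n-\pi\|\ge K^{-1}e^{-K\gamma n}-K/\rho(n).$$

**Corollary 3.7.** *Let the kernels $P_\theta$ satisfy A1-A2 with common data, where $V$, $\mathcal C$ and $\nu$ may depend on $\theta$. The following are equivalent.*

1. $\sup_\theta\sup_{x\in\mathcal C_\theta}\|P_\theta^n(x,\cdot)-\pi_\theta\|\to0$.
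2. $\sup_{\theta,x,n}\ r_\phi(n)\|P_\theta^n(x,\cdot)-\pi_\theta\|/\phi(V_\theta(x))<\infty$.
3. *$\inf_\theta\delta_q(P_\theta)>0$ for every prime $q\le k$.*

*Proof.* Lemma 2.2 gives 1⇒3. Proposition 2.1 and (1.3) give 3⇒2. Finally, 2⇒1 follows from A2. ∎

### 3.4 Earlier works

- *Andrieu and Fort (2005).* The setting, with a drift condition for $P$ and a minorization for an iterate of $P$, is that of [1]. Their constants involve a second minorization, obtained from aperiodicity. Theorem 3.4 needs neither aperiodicity nor this second minorization. Proposition 2.1 is a quantitative extension of their Lemma 2.2.

- *Douc, Moulines and Soulier (2007); Andrieu, Fort and Vihola (2015).* These works [6, 2] obtain computable subgeometric bounds by coupling. Condition 1 of [2] asks for a one-step minorization and for $\inf_{\mathcal C^c}\phi\circ V>b$. It therefore falls under the case $k=1$, where no modes occur. The results of [2] have closed-form constants and also cover series and inhomogeneous chains, which we do not treat. Our constants can be traced through the proofs, but we give no closed forms.

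- *The geometric case.* Baxendale [3] gives computable rates under strong aperiodicity, and Jerison [10] discusses the effect of near-periodicity on such bounds. The closest analogue of Theorem 3.4 is the bound of Hervé and Ledoux [9, Theorem 5.2] on the essential spectral radius, which needs no aperiodicity. It requires a geometric drift. For finite graphs, near-periodicity is related to the spectrum of twisted Laplacians in [12, 18].

- *Uniform limit theorems.* Kalashnikov [11] develops renewal estimates that are uniform over classes of laws with a quantitative aperiodicity condition. Oscillating corrections indexed by roots of unity appear in the local limit expansions of Dolgopyat and Hafouta [4] for bounded independent summands.

- *Tools.* We use Nummelin's splitting [15] in the retrospective form of [14], and the coupling of independent renewal processes [16]. Weighted algebras are classical in renewal theory [17]. Lemma 4.5 is a simple case of norm-controlled inversion; see [8]. The extension used in Lemma 4.6 is in the spirit of Dyn'kin's pseudoanalytic extension [7].

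## 4 Proofs

### 4.1 The regeneration technique

Choose a jointly measurable $\psi:\mathsf X^2\to[0,1]$ with $\psi(x,y)P^\iota(x,dy)=\epsilon\nu(dy)$ for $x\in\mathcal C$, and $\psi(x,\cdot)=0$ for $x\notin\mathcal C$. Let $B_t$ be Bernoulli variables of mean $1/\iota$ and let $Z_t$ be uniform on $[0,1]$, all independent of one another and of $\Phi$. Call the time $t$ a *success* if
$$B_t=1,\qquad B_{t+1}=\dots=B_{t+\iota-1}=0,\qquad Z_t<\psi(\Phi_t,\Phi_{t+\iota}).$$
Successes are visits to $\mathcal C$, and they are at least $\iota$ apart. The variables $B_t$ prevent the construction from creating a period of its own.

Let $\mathcal F_t$ be generated by $(\Phi_i)_{i\le t}$ and $(B_i,Z_i)_{i<t}$. The chain is Markov with respect to this filtration. The event that $t$ is a success belongs to $\mathcal F_{t+\iota}$, and
$$\mathbb P(t\text{ is a success},\ \Phi_{t+\iota}\in\cdot\mid\mathcal F_t)=\beta\,\mathbf 1_{\mathcal C}(\Phi_t)\,\nu,\qquad\beta=\frac\epsilon\iota\Big(1-\frac1\iota\Big)^{\iota-1},\tag{4.1}$$
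with $0^0=1$.

Let $\sigma$ be $\iota$ plus the first success time. The first success occurs at $t$ exactly when $t$ is a success and there is none up to time $t-\iota$. The latter event is in $\mathcal F_t$. By (4.1), $\Phi_\sigma$ has law $\nu$ and is independent of the stopping time $\sigma$.

Set $f_j=\mathbb P_\nu(\sigma=j)$ and $\mu=\sum_jjf_j$. Define the power series
$$F=\sum_jf_jz^j,\qquad U=\frac1{1-F}=\sum_nu_nz^n,\qquad Q=\frac{1-F}{1-z}=\sum_n\mathbb P_\nu(\sigma>n)z^n,$$
$$A^x=\sum_j\mathbb P_x(\sigma=j)z^j,\qquad\Xi^x=\sum_n\mathbb P_x(\Phi_n\in\cdot\,,\sigma>n)z^n,\qquad\Xi=\int\nu(dx)\,\Xi^x .$$
Conditioning on $\sigma$, first under $\mathbb P_\nu$ and then under $\mathbb P_x$, gives
$$\sum_nP^n(x,\cdot)z^n=\Xi^x+A^x\,\Xi\,U.\tag{4.2}$$

For a series $A=\sum A_nz^n$ with scalar or measure coefficients and a weight $w$, put $|A|_w=\sum_nw(n)\|A_n\|$. We write $|A|_1$ when $w\equiv1$. These norms are submultiplicative.

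### 4.2 Proofs of Theorems 3.2, 3.4 and 3.6

Throughout this section A1-A2 hold and $\rho$ is admissible.

#### 4.2.1 Preliminary lemmas

**Lemma 4.1.** *For a subgeometric weight $w$ and $0<\eta\le1$, there are a weight $\tilde w$ and a constant $c>0$, depending only on $w$ and $\eta$, such that $cw\le\tilde w\le w$ and $\tilde w\le1+\eta w$.*

**Lemma 4.2.** *For all $x$ and $n$,*
$$\mathbb E_x[R(\sigma)]\le KV(x),\qquad\mathbb E_x[r_\phi(\sigma)]\le K\phi\circ V(x),\qquad P^n(\phi\circ V)(x)\le K\phi\circ V(x).$$

Since $\sum_{n<j}r_\phi(n)\le R(j)$ and $\nu(V)\le K$, it follows that
$$\sum_jf_jR(j)\le K,\qquad\mu\le|Q|_{\bar r}=|\Xi|_{\bar r}\le K,\qquad|A^x|_{\bar r}+\sup_n\bar r(n)\|\Xi^x_n\|\le K\phi\circ V(x).\tag{4.3}$$

**Lemma 4.3.** *For every $q\ge1$, $\ \delta_q/3\le\mathbb P_\nu(q\nmid\sigma)\le\delta_q/\beta$.*

As $\mathbb P_\nu(\sigma\le2\mu)\ge1/2$, we can fix an integer $\ell\le2\mu$ with $f_\ell\ge1/(4\mu)$. In particular $\ell\le K$. For an $\ell$-th root of unity $\omega$, put
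$$p_\omega=\mathbb P_\nu(\omega^\sigma\ne1).$$
Then $p_\omega=p_{\bar\omega}$, and $p_\omega$ is comparable to $\delta(\omega)$ by Lemma 4.3. Distinct $\ell$-th roots of unity are at distance at least $4/\ell$.

**Lemma 4.4.** *For every polynomial $\Pi$ of degree at most $\ell$, with the convention $0/0=0$,*
$$|\Pi U|_1\le8\mu^2|\Pi|_1+3\mu^3\sum_{\omega^\ell=1}\frac{|\Pi(\omega)|}{p_\omega}.$$

**Lemma 4.5.** *If scalar series $G,W$ satisfy $GW=1$, $|G|_\rho\le M$ and $|W|_1\le M$, then $|W|_\rho$ is bounded by a constant depending only on $M$ and $\rho$.*

The next lemma constructs the modes.

**Lemma 4.6.** *There is $\eta_1>0$, depending only on the data and $\rho$, with the following property. If $\omega^\ell=1$ and $p_\omega\le\eta_1$, there is $\lambda_\omega\neq0$ such that*
$$\frac{p_\omega}K\le1-|\lambda_\omega|\le|\lambda_\omega-\omega|\le3p_\omega,\qquad\Big|\frac{1-F}{1-\lambda_\omega z}\Big|_\rho\le K .$$

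For $0<|\lambda|<1$, let $N(\lambda)$ be an index maximizing $\rho(j)|\lambda|^j$. For $|\lambda|=1$, let $N(\lambda)=\infty$. Define the truncated evaluation
$$A[\lambda]=\sum_{j\le N(\lambda)}A_j\lambda^{-j}.$$

**Lemma 4.7.** *Let $|A|_\rho<\infty$ and $0<|\lambda|\le1$. Then $\|A[\lambda]\|\le|A|_\rho$. The $n$-th coefficient of $A/(1-\lambda z)$ differs from $\lambda^nA[\lambda]$ by at most $|A|_\rho/\rho(n)$ in norm.*

**Lemma 4.8.** *If $\gamma>0$, then $|(1-z^\ell)U|_w\le K$ for the weight $w(n)=\bar r(n)\wedge e^{\gamma n/K}$, where $K$ depends only on the data.*

#### 4.2.2 Conclusion

Theorem 3.2 follows from Theorem 3.4 and Proposition 3.1(a).

**Proof of Theorem 3.4.** *Choice of $d$.* Define $\eta$ by $\ell\eta=\min\{\eta_1,\ c_*/4,\ 1/(3\ell)\}$, so that $\eta\ge1/K$. Let $\Omega$ be the group generated by the $\ell$-th roots of unity with $p_\omega\le\eta$. It is the group of $d$-th roots of unity for some divisor $d$ of $\ell$.

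If $d\nmid\sigma$, then $\omega^\sigma\ne1$ for one of these generators. Hence
$$p_\omega\le\mathbb P_\nu(d\nmid\sigma)\le\ell\eta\qquad(\omega\in\Omega).$$
Lemma 4.3 gives $\delta_d<c_*$, so $d\le k$ by Proposition 2.1.

Lemma 4.6 provides $\lambda_\omega$ for every $\omega\in\Omega$, with $\lambda_1=1$. These numbers satisfy the inequalities in (3.2). Since $|\lambda_\omega-\omega|\le1/\ell$,
$$|\lambda_\omega-\lambda_{\omega'}|\ge2/\ell\qquad(\omega\ne\omega').\tag{4.4}$$

*Factorization.* Let $\Pi=\prod_{\omega\in\Omega}(1-\lambda_\omega z)$. By (4.4),
$$\frac1\Pi=\sum_{\omega\in\Omega}\frac{c_\omega}{1-\lambda_\omega z},\qquad|c_\omega|\le K .$$
Lemma 4.6 therefore gives $|(1-F)/\Pi|_\rho\le K$.

We claim that $|\Pi(\bar\omega)|\le Kp_\omega$ for every $\ell$-th root of unity $\omega$. For $\omega\in\Omega$, this follows from the factor $1-\lambda_\omega\bar\omega$. For $\omega\notin\Omega$, it follows from $p_\omega>\eta$. Lemma 4.4 now gives $|\Pi U|_1\le K$. Since $\Pi U$ is the inverse of $(1-F)/\Pi$, Lemma 4.5 yields $|\Pi U|_\rho\le K$.

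*Extraction of the modes.* Put $M_\omega=c_\omega\Xi\,\Pi U$. By (4.3) and $\rho\le K\bar r$, we have $|M_\omega|_\rho\le K$. Equation (4.2) becomes
$$\sum_nP^n(x,\cdot)z^n=\Xi^x+\sum_{\omega\in\Omega}\frac{A^xM_\omega}{1-\lambda_\omega z}.$$
Define $h_\omega(x)=A^x[\lambda_\omega]$ and $\pi_\omega=M_\omega[\lambda_\omega]$. They satisfy (3.2) by Lemma 4.7 and (4.3). Also by Lemma 4.7,
$$\frac{A^x}{1-\lambda_\omega z}=\frac{h_\omega(x)}{1-\lambda_\omega z}+E,\qquad|E_n|\le\frac{|A^x|_\rho}{\rho(n)} .$$
Since $1/\rho(n-j)\le\rho(j)/\rho(n)$, the $n$-th coefficient of $EM_\omega$ has norm at most $K\phi\circ V(x)/\rho(n)$. Apply Lemma 4.7 to $M_\omega$, and (4.3) to $\Xi^x$. This gives
$$\Big\|P^n(x,\cdot)-\sum_{\omega\in\Omega}\lambda_\omega^nh_\omega(x)\pi_\omega\Big\|\le K\,\frac{\phi\circ V(x)}{\rho(n)} .$$

Finally, $h_1(x)=A^x(1)=1$. The Cesàro means of $P^n(x,\cdot)$ therefore converge in norm to $\pi_1$. So $\pi_1$ is an invariant probability measure, and $\pi_1=\pi$. ∎

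**Proof of Theorem 3.6(i).** Inequality (1.3) is trivial if $\gamma=0$, so let $\gamma>0$. Take $w$ from Lemma 4.8, and put $W=(1-z^\ell)U$ and $Y=A^x\Xi W$. Then $|Y|_w\le K\phi\circ V(x)$, and (4.2) gives
$$P^n(x,\cdot)=\Xi_n^x+\sum_{j\le n,\ j\equiv n\ ({\rm mod}\ \ell)}Y_j .$$
Removing the restriction $j\le n$ changes the sum by at most $|Y|_w/w(n)$. The unrestricted sum equals $\ell^{-1}\sum_{\omega^\ell=1}\omega^{-n}Y(\omega)$.

For $\omega\ne1$ we have $p_\omega>0$, so $F(\omega)\ne1$. The identity $(1-F)W=1-z^\ell$ then forces $W(\omega)=0$. Consequently
$$\|P^n(x,\cdot)-Y(1)/\ell\|\le K\phi\circ V(x)/w(n).$$
The limit $Y(1)/\ell$ is an invariant probability measure, hence equals $\pi$. This proves (1.3).

For the second assertion, take $\xi=P^n(x,\cdot)-\pi$ in the inequality
$$\Psi_1(u)\|\xi\|_{\Psi_2(\phi\circ V)}\le u\|\xi\|+|\xi|(\phi\circ V),$$
and use (1.3), Lemma 4.2 and $\pi(\phi\circ V)\le b$. ∎

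**Proof of Theorem 3.6(ii).** Lemma 2.2 covers the case $\gamma=0$. For any fixed $\gamma_0>0$, the case $\gamma\ge\gamma_0$ is trivial for $K$ large, because $\rho(n)\le\rho(1)^n$. So let $0<\gamma<\gamma_0$.

Integrating the expansion just constructed against $\pi_{\mathcal C}$ gives
$$\Big\|\pi_{\mathcal C}P^n-\pi-\sum_{\omega\in\Omega\setminus\{1\}}\lambda_\omega^nm_\omega\Big\|\le\frac K{\rho(n)},\qquad\|m_\omega\|\le K.\tag{4.5}$$
At $n_1=\lfloor\varpi/(2\gamma)\rfloor-1$, the distance to $\pi$ is at least $\varpi$ by Lemma 2.2. Choose $\gamma_0$, in terms of the data and $\rho$, so that $n_1\ge\varpi/(4\gamma)$ and the error in (4.5) at $n_1$ is at most $\varpi/2$. Then some $\omega\ne1$ satisfies $|\lambda_\omega|^{n_1}\|m_\omega\|\ge\varpi/(2k)$. Hence $\|m_\omega\|\ge1/K$ and $|\lambda_\omega|\ge e^{-K\gamma}$.

Let $\mathcal Q(z)=\prod_{\omega'\in\Omega\setminus\{1,\omega\}}(z-\lambda_{\omega'})$. By (4.4), $|\mathcal Q(\lambda_\omega)|\ge1/K$. Using (4.5) at the times $n,\dots,n+d-2$, we obtain
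$$2^k\|\pi_{\mathcal C}P^n-\pi\|\ge\|(\pi_{\mathcal C}P^n-\pi)\mathcal Q(P)\|\ge|\mathcal Q(\lambda_\omega)|\,|\lambda_\omega|^n\|m_\omega\|-K/\rho(n).\qquad∎$$

#### 4.2.3 Proof of the lemmas

**Proof of Lemma 4.1.** Choose $J$ with $w(J)\ge2/\eta$, and $s>0$ with $e^{sJ}\le1+\eta$. Define
$$\tilde w(0)=1,\qquad\frac{\tilde w(n+1)}{\tilde w(n)}=e^s\wedge\frac{w(n+1)}{w(n)} .$$
This is a weight, and $\tilde w/w$ is non-increasing and eventually constant. For $n\le J$ we have $\tilde w(n)\le1+\eta$. For $n\ge J$ we have $\tilde w(n)\le w(n)\tilde w(J)/w(J)\le\eta w(n)$. ∎

**Proof of Lemma 4.2.** Let $t_0$ be the first visit to $\mathcal C$ at or after time $0$, and $t_{i+1}$ the first visit at or after $t_i+\iota$. By [5, Proposition 2.2], the drift condition implies
$$\mathbb E_x\Big[\sum_{n<\tau_{\mathcal C}}r_\phi(n)\Big]\le V(x)\qquad(x\notin\mathcal C).$$
Since $R(j)\le1+\bar r(1)\sum_{n<j}r_\phi(n)$, we get $\mathbb E_x[R(t_0)]\le KV(x)$ for all $x$. As $P^\iota V\le\bar v+\iota b$ on $\mathcal C$, submultiplicativity gives $\mathbb E_x[R(t_{i+1}-t_i)\mid\mathcal F_{t_i}]\le K_1$, where $K_1\ge1$ depends only on the data.

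Apply Lemma 4.1 to $R$ with $\eta=\beta/(2K_1)$. By (4.1),
$$\mathbb E_x\big[\tilde R(t_{i+1}-t_i)\mathbf 1\{t_i\text{ is not a success}\}\mid\mathcal F_{t_i}\big]\le1-\beta+\eta K_1=1-\beta/2 .$$
Let $I$ be the first $i$ for which $t_i$ is a success. It is finite almost surely, and by induction
$$\mathbb E_x[\tilde R(t_i);I\ge i]\le(1-\beta/2)^iKV(x).$$
Since $\sigma\le t_I+\iota$, summing over $i$ proves the first bound. The second follows from Jensen's inequality and $\phi(Kv)\le K\phi(v)$.

For the third, summing the drift inequality up to time $n\wedge\sigma$ gives
$$\mathbb E_x[V(\Phi_{n\wedge\sigma})]+\mathbb E_x\Big[\sum_{t<n\wedge\sigma}\phi\circ V(\Phi_t)\Big]\le V(x)+b\,\mathbb E_x[\sigma]\le KV(x).$$
Thus $\sum_j\Xi_j(\phi\circ V)\le K$, and Jensen's inequality gives $\Xi^x_n(\phi\circ V)\le\phi(KV(x))$. The coefficients of $A^xU$ lie in $[0,1]$, so (4.2) concludes the proof. ∎

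**Proof of Lemma 4.3.** Write $\hat\delta=\mathbb P_\nu(q\nmid\sigma)$. Work with the stationary version of $(\Phi_t,B_t,Z_t)$, indexed by $\mathbb Z$. By (4.1),
$$\mathbb P(t\text{ and }t+j\text{ are consecutive successes})=\beta\pi(\mathcal C)f_j.\tag{4.6}$$

*Upper bound.* A gap between successes whose length is not divisible by $q$ contains a gap between visits to $\mathcal C$ with the same property. Count the gaps of each kind that start in $[0,n-1]$, discarding the last gap between successes. Taking expectations gives $n\beta\pi(\mathcal C)\hat\delta\le1+n\pi(\mathcal C)\delta_q$. Let $n\to\infty$.

*Lower bound.* Let $s(t)$ be the last success at or before $t-\iota$. It is $\mathcal F_t$-measurable. If $t$ is a success, then $s(t)$ is the preceding one. Comparing (4.1) with (4.6), we find
$$\mathbb P(s(0)=-j\mid\Phi_0\in\mathcal C)=f_j .$$
Condition on $\Phi_0\in\mathcal C$ and write $\tau=\tau_{\mathcal C}$. The shift by $\tau$ preserves the conditional law, so $\tau-s(\tau)$ also has law $f$.

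If $q\nmid\tau$, then one of the three numbers
$$s(0),\qquad\tau-s(\tau),\qquad s(\tau)-s(0)$$
is not divisible by $q$. The first two events have conditional probability $\hat\delta$ each.

In the third event $s(\tau)>s(0)$, so $s(\tau)>-\iota$. Also $s(\tau)\le0$, because it is a visit to $\mathcal C$ before $\tau$. Hence $s(\tau)$ is a success in $(-\iota,0]$, and its predecessor is $s(0)$. By (4.6), the third event has conditional probability at most $\iota\beta\hat\delta\le\hat\delta$. Therefore $\delta_q\le3\hat\delta$. ∎

**Proof of Lemma 4.4.** Let $\mathcal S,\mathcal S'$ be independent renewal sets that start at $0$ and have increment law $f$. Let $T$ be their first positive common point. Their intersection is a renewal set with renewal sequence $u_n^2$. The elementary renewal theorem and the Cauchy–Schwarz inequality give
$$\frac1{\mathbb E[T]}=\lim_{n}\frac1n\sum_{i<n}u_i^2\ge\frac1{\mu^2}.$$
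By Wald's identity, each of $\mathcal S,\mathcal S'$ has on average $\mathbb E[T]/\mu\le\mu$ points in $[0,T)$.

Let $\mathbb P^j$ denote the law conditioned on the first increment of $\mathcal S'$ being $j$. The renewal property at $T$ gives, with $u_n=0$ for $n<0$,
$$|u_n-u_{n-j}|\le\mathbb P^j(n\in\mathcal S,\ n<T)+\mathbb P^j(n\in\mathcal S',\ 0<n<T).$$
Summing over $n$ and averaging over $j$, we obtain
$$\sum_jf_j\,|(1-z^j)U|_1\le2\mu,\qquad\text{hence}\qquad|(1-z^\ell)U|_1\le8\mu^2.\tag{4.7}$$

Let $\mathcal L_\omega=\ell^{-1}\sum_{i<\ell}(\bar\omega z)^i$, so that $(1-\bar\omega z)\mathcal L_\omega=(1-z^\ell)/\ell$. The identity
$$1-\omega^j=(1-z^j)-\omega^j(1-\bar\omega z)\sum_{i<j}(\bar\omega z)^i$$
then yields
$$|1-\omega^j|\,|\mathcal L_\omega U|_1\le|(1-z^j)U|_1+\frac j\ell\,|(1-z^\ell)U|_1\qquad(\omega^j\neq1).$$
Multiply by $f_j$ and sum over these $j$. Since $\sum_jf_j|1-\omega^j|\ge4p_\omega/\ell$, (4.7) gives $|\mathcal L_\omega U|_1\le3\mu^3/p_\omega$ whenever $p_\omega>0$.

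The lemma follows from the interpolation formula
$$\Pi=-\Pi_\ell(1-z^\ell)+\sum_{\omega^\ell=1}\Pi(\omega)\mathcal L_\omega,$$
where $\Pi_\ell$ is the coefficient of $z^\ell$ in $\Pi$. ∎

**Proof of Lemma 4.5.** For a weight $w$, put $A^w=\sum_nw(n)A_nz^n$ and $[A]_w=\sum_n(w(n)-1)|A_n|$. Since $0\le w(i+j)-w(i)\le w(i)(w(j)-1)$,
$$|(AW)^w-A\,W^w|_1\le[A]_w\,|W|_w.\tag{4.8}$$

Note that $M\ge1$. Take $\tilde\rho$ from Lemma 4.1 with $\eta=1/(2M^2)$, and let $w=\tilde\rho\wedge m$ with $m\ge1$. Then $|W|_w<\infty$ and $[G]_w\le\eta M$. Since $(GW)^w=1$ and $W^w=W\cdot GW^w$, (4.8) gives
$$|W|_w\le M\big(1+\eta M|W|_w\big).$$
Hence $|W|_w\le2M$. Let $m\to\infty$ and use $\tilde\rho\ge c\rho$. ∎

**Proof of Lemma 4.6.** *Step 1: a division with bounded quotient.* For $1/2\le t=|\lambda|\le1$, put
$$\chi_j=\frac{S_j^+(t)}{S_j^-(t)+S_j^+(t)},$$
with $\chi_j=1$ when $t=1$. Define
$$G_{j,\lambda}=\frac{\chi_j\lambda^{-j}-z^j}{1-\lambda z}=\chi_j\sum_{i<j}\lambda^{i-j}z^i-(1-\chi_j)\sum_{i\ge j}\lambda^{i-j}z^i .$$
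For $t<1$ the two terms on the right have the same $\rho$-norm. For $t=1$ the second term vanishes. Since $\chi_jS_j^-\le S_j^-\wedge S_j^+$, admissibility gives
$$|G_{j,\lambda}|_\rho\le2t^{-j}\chi_jS_j^-(t)\le KR(j).\tag{4.9}$$
By (4.3), the series $\Gamma_\lambda=\sum_jf_jG_{j,\lambda}$ satisfies $|\Gamma_\lambda|_\rho\le K$. Moreover
$$(1-\lambda z)\Gamma_\lambda=c(\lambda)-F,\qquad c(\lambda)=\sum_jf_j\chi_j\lambda^{-j}.\tag{4.10}$$
The function $c(\lambda)$ is our substitute for $F(1/\lambda)$.

It remains to solve $c(\lambda)=1$ near $\omega$. If $p_\omega=0$, take $\lambda=\omega$. From now on $p_\omega>0$, and hence $\ell\ge2$.

*Step 2: the value $\Gamma_\lambda(\bar\omega)$.* At $z=\bar\omega$, the second term of $G_{j,\lambda}$ has modulus at most
$$\frac{1-\chi_j}{1-t}=\frac{S_j^-(t)}{(1-t)\sum_i\rho(i)t^i}.$$
This tends to $0$ as $t\uparrow1$, because $\rho\to\infty$. Thus $\lambda\mapsto G_{j,\lambda}(\bar\omega)$ is continuous on the closed annulus $1/2\le|\lambda|\le1$. Its value at $\lambda=\omega$ is $j\bar\omega^j$. By (4.9) and dominated convergence, $\lambda\mapsto\Gamma_\lambda(\bar\omega)$ is continuous too.

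Suppose that $I\le J\le j$ and $t^J\ge1/2$. Then $S_j^-(t)\ge J/2$. By (4.9), each of the first $I$ coefficients of $G_{j,\lambda}$ has modulus at most $\chi_jt^{-j}\le KR(j)/J$. The moduli of the others sum to at most $KR(j)/\rho(I)$. Therefore
$$\sum_{j\ge J}f_j\big(|G_{j,\lambda}(\bar\omega)|+j\big)\le K\Big\{\frac1{\rho(I)}+\frac IJ+\sup_{j\ge J}\frac j{R(j)}\Big\}.$$
Since $R(j)/j\to\infty$, we can choose $I$, and then $J$, to make the right side at most $1/(3\ell^2)$.

Next choose $0<\eta_0\le1/2$ with $(1-\eta_0)^J\ge1/2$, so small that
$$|G_{j,\lambda}(\bar\omega)-j\bar\omega^j|\le\frac1{3\ell^2}\qquad\text{for }j<J\text{ and }\lambda\in\mathcal B:=\{|\lambda|\le1,\ |\lambda-\omega|\le\eta_0\}.$$
The functions $G_{j,\lambda}$ do not involve $P$, and $(\ell,\omega)$ ranges over a finite set determined by the data. So $J$ and $\eta_0$ can be chosen in terms of the data and $\rho$.

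Finally, $\sum_{j<J}jf_j|\bar\omega^j-1|\le2Jp_\omega$. If $p_\omega\le1/(6J\ell^2)$, we conclude that
$$|\Gamma_\lambda(\bar\omega)-\mu|\le\ell^{-2}\qquad(\lambda\in\mathcal B).\tag{4.11}$$

*Step 3: a fixed point.* The number $\zeta=1-F(\bar\omega)=\mathbb E_\nu[1-\bar\omega^\sigma]$ satisfies $|\zeta|\le2p_\omega$ and $\operatorname{Re}\zeta\ge8p_\omega/\ell^2$. Put $y(\lambda)=\zeta/\Gamma_\lambda(\bar\omega)$. By (4.11), $|\Gamma_\lambda(\bar\omega)|\ge3/4$ on $\mathcal B$, and
$$|y|\le3p_\omega,\qquad\Big|y-\frac\zeta\mu\Big|\le\frac{3p_\omega}{\mu\ell^2},\qquad\operatorname{Re}y\ge\frac{5p_\omega}{\mu\ell^2}.$$
If $p_\omega\le1/(\mu\ell^2)$, it follows that
$$|1-y|^2\le1-\frac{p_\omega}{\mu\ell^2}.$$
If also $3p_\omega\le\eta_0$, the continuous map $\lambda\mapsto\omega(1-y(\lambda))$ sends the compact convex set $\mathcal B$ into itself. All three smallness conditions on $p_\omega$ hold when $p_\omega\le\eta_1$, for a suitable $\eta_1$ depending only on the data and $\rho$.

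Brouwer's theorem gives a fixed point $\lambda_\omega\in\mathcal B$, and the bounds on $y$ give the stated inequalities for it. The fixed point equation reads
$$(1-\lambda_\omega\bar\omega)\Gamma_{\lambda_\omega}(\bar\omega)=1-F(\bar\omega).$$
By (4.10), $c(\lambda_\omega)=1$. Hence $(1-F)/(1-\lambda_\omega z)=\Gamma_{\lambda_\omega}$, whose $\rho$-norm is at most $K$. ∎

**Proof of Lemma 4.7.** Write $N=N(\lambda)$. The sequence $\rho(j)|\lambda|^j$ is non-decreasing up to $N$ and non-increasing afterwards. In particular $|\lambda|^{-j}\le\rho(j)$ for $j\le N$, which gives the first claim.

The difference in the second claim is, up to sign, the sum of $A_j\lambda^{n-j}$ over $n<j\le N$ or over $N<j\le n$. In both ranges $\rho(j)|\lambda|^j\ge\rho(n)|\lambda|^n$, that is, $|\lambda|^{n-j}\le\rho(j)/\rho(n)$. ∎

**Proof of Lemma 4.8.** Let $W=(1-z^\ell)U$. Lemmas 4.3 and 4.4 give
$$|W|_1\le K,\qquad|(1-z)U|_1\le K/\gamma .$$
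Let $w$ be any bounded weight. We estimate $(1-z)W^w$ and $\mathcal L_1W^w$ separately.

Apply (4.8) to the identity $(1-F)W=1-z^\ell$. It gives
$$(1-F)W^w=1-z^\ell+E,\qquad|E|_1\le w(\ell)-1+[F]_w|W|_w .$$
Multiplying by $(1-z)U$, we get
$$|(1-z)W^w|_1\le K+\frac K\gamma\big\{w(\ell)-1+[F]_w|W|_w\big\}.$$

Apply (4.8) to the identity $QW=\ell\mathcal L_1$. It gives $QW^w=\ell\mathcal L_1^w+E'$ with $|E'|_1\le[Q]_w|W|_w$. Multiplying by $W/\ell$, we get
$$|\mathcal L_1W^w|_1\le K\big\{w(\ell)+[Q]_w|W|_w\big\}.$$

The polynomial $(1-\mathcal L_1)/(1-z)$ has $|\cdot|_1$-norm at most $\ell$. Combining the two estimates, we find a constant $K_0\ge1$, independent of $w$, such that
$$|W|_w\le K_0\Big\{w(\ell)+\frac{w(\ell)-1}\gamma\Big\}+K_0\Big\{[Q]_w+\frac{[F]_w}\gamma\Big\}|W|_w.\tag{4.12}$$

Let $M\ge1$ be the bound on $|Q|_{\bar r}$ in (4.3). Let $\tilde r$ be given by Lemma 4.1, applied to $\bar r$ with $\eta=1/(4K_0M)$. Take
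$$s=\frac\gamma{8K_0M},\qquad w(n)=\tilde r(n)\wedge e^{sn}\wedge m\qquad(m\ge1).$$
Then $[Q]_w\le\eta M$. Since $w(n+1)-w(n)\le(e^s-1)w(n)\le2s\,\bar r(n)$,
$$[F]_w=\sum_nQ_n\{w(n+1)-w(n)\}\le2sM .$$
Also $w(\ell)-1\le K\gamma$. So (4.12) gives $|W|_w\le K+|W|_w/2$. Let $m\to\infty$ and use $\tilde r\ge\bar r/K$. ∎

### 4.3 Proof of Theorem 3.5

In this proof, $K$ depends only on $\phi$ and $\rho$.

*The kernels.* For large $N$, put
$$p=\frac1{R(N)},\qquad s=\frac{r_\phi(N)}{R(N)},\qquad\lambda=-e^{-s},$$
$$f_1=\frac{1-p-\lambda^2}{1-\lambda},\qquad f_2=1-f_1-p,\qquad f_N=p .$$
Since $s\to0$ and $s/p\to\infty$, these three numbers are positive for large $N$. Define $P_N(j,j-1)=1$ for $j\ge1$, and $P_N(0,j-1)=f_j$ for $j\in\{1,2,N\}$.

The set $\mathcal C=\{0\}$ satisfies A1(ii) with $\iota=\epsilon=1$. Its mean return time is at most $2+Np\le5/2$ for large $N$. We may therefore take $\varpi=2/5$ and $k=2$.

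*The drift function.* Recall that $g=\log\bar r$. Choose $j_0$ with $g(j_0)\ge1/2$ and $g(j_0+1)-g(j_0)\le1/4$. Put
$$x_j=j+j_0+2g(j+j_0),\qquad V(j)=R(x_j).$$
For $j\ge1$, let $y=j+j_0$ and $\Delta=g(y)-g(y-1)\le1/4$. Then $x_j-x_{j-1}=1+2\Delta$ and $x_{j-1}\ge y$. Concavity of $g$ gives
$$r_\phi(x_j)/r_\phi(x_{j-1})\le e^{3\Delta/2}\le1+2\Delta .$$
Hence
$$V(j)-V(j-1)\ge(1+2\Delta)\,r_\phi(x_{j-1})\ge r_\phi(x_j)=\phi(V(j)),$$
which is the drift inequality outside $\mathcal C$.

By concavity of $\log R$,
$$V(j)\le R(y)\exp\{2g(y)r_\phi(y)/R(y)\}.$$
The exponent is $O(y^{-1}\log y)$ in case (a) and $O(y^{2\kappa-1})$ in case (b). It is bounded in both cases, since $\kappa\le1/2$. Thus $V\le KR$, and $P_NV(0)\le V(1)+pV(N-1)\le K$. So A1-A2 hold with data independent of $N$.

*The transition probabilities.* Let $u_n=P_N^n(0,0)$. The choice of $f_1$ gives $1-f_1z-f_2z^2=(1-\lambda z)(1-\lambda'z)$, where $\lambda'=f_1-\lambda$ satisfies $|\lambda'|\le2$. The renewal equation yields
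$$(1-\lambda'z)^2\sum_nu_nz^n=\frac{1-\lambda'z}{1-\lambda z}+\frac{pz^N}{(1-\lambda z)^2}+O(z^{2N}).$$
Thus, for $2\le n<2N$,
$$u_n-2\lambda'u_{n-1}+\lambda'^2u_{n-2}=(\lambda-\lambda')\lambda^{n-1}+p\,(n-N+1)_+\,\lambda^{n-N}.\tag{4.13}$$

Let $L=N/2$ in case (a) and $L=N^{1-\kappa/2}$ in case (b). We claim that
$$\rho(N+j-3)\ge\frac{R(N)e^{sj}}{KL}\qquad(|j|\le L).\tag{4.14}$$
In case (a), $sN\le K$, and the left side is at least $r_\phi(N)/K\ge R(N)/(KN)$. In case (b), $\rho\asymp R/L$ on this window, and $\log R(N+j)=\log R(N)+sj+O(N^{\kappa-2}j^2)$. This proves (4.14).

*The obstruction.* Let $\varepsilon$ be the maximum appearing in the theorem. Replace $u_n$ by $\sum_ia_i\zeta_i^n$ on the left side of (4.13), set $n=N-1+j$, and divide by $p\lambda^{j-1}$. By (4.14), there is a sum $(e_j)$ of at most $D+1$ geometric sequences such that
$$|e_j-j_+|\le K\varepsilon L\qquad(|j|\le L).$$

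Let $m=\lfloor L/(D+2)\rfloor$, and compare the two matrices
$$\Big(\frac{e_{(i+i'-D)m}}m\Big)_{0\le i,i'\le D+1}\qquad\text{and}\qquad\big((i+i'-D)_+\big)_{0\le i,i'\le D+1}.$$
Both have size $D+2$. The first has rank at most $D+1$, since each geometric sequence contributes a matrix of rank at most one. The second has ones on its antidiagonal and zeros above it, so it is invertible, and it depends only on $D$.

For large $N$, the entries of the two matrices differ by at most $2(D+2)K\varepsilon$. A fixed invertible matrix is at positive distance from the singular matrices. Hence $\varepsilon\ge c_D>0$. ∎
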